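# Total-reward POMDPs with ERM and EVaR: Memory and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a transient MDP, the Entropic Value at Risk (EVaR) of the total reward can be optimized by repeatedly optimizing the Entropic Risk Measure (ERM). We determine what happens when the state is hidden. Finite-state controllers are near-optimal for both objectives, with rewards of either sign, but EVaR becomes far easier than ERM. For ERM, it is undecidable whether the optimal value is finite, and comparing it approximately with a threshold is TOWER-complete. For EVaR, approximating the optimal value is EXPTIME-complete. An exponential-time algorithm exists even though near-optimal controllers can require doubly exponentially many states, a bound that we show is tight.

## 1 Introduction

Su, Grand-Clément and Petrik (2024) showed that the total reward criterion (TRC) is well suited to risk-averse planning. In a transient Markov decision process (MDP), ERM and EVaR have stationary optimal policies for rewards of either sign. ERM is solved by a linear program, and EVaR by solving ERM at finitely many risk levels. They left partial observation open.

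This paper settles the approximation problem for both objectives in transient partially observable MDPs (POMDPs).

Two obstacles separate this problem from its risk-neutral counterpart. First, the horizon cannot be cut at the point where survival becomes unlikely. ERM and EVaR respond to the exponential tail of the return, so an event of arbitrarily small probability can change them by a constant. Second, the value can jump when the probability of a hidden state changes from zero to positive. A uniform grid of beliefs therefore gives no guarantee.

Our main result is an exponential-time algorithm that approximates the optimal EVaR and returns a near-optimal policy, together with a matching lower bound (Theorem 4.1). The algorithm cannot simply call an ERM solver, because approximating ERM is decidable but not elementary (Theorem 3.5). It cannot write down a controller either, because that may take doubly exponential space (Theorem 5.1). Instead, it stores the gaps between the log-weights of the hidden states in floating point. A potential function controls the rounding errors over an unbounded horizon.

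| Objective | Optimal value finite? | Approximation | Controller size |
|---|---|---|---|
| Expectation, CVaR | always | polynomial time | polynomial |
| EVaR | always | **EXPTIME-complete** | **doubly exponential** |
| ERM ($\beta=\log 4$) | **undecidable** | **TOWER-complete** | **finite, not elementary** |

*Table 1: POMDPs that stop with probability at least $1/2$ per step and have rewards in $[-1,1]$, at a fixed risk level and a fixed small accuracy. Bold entries are proved here, and their upper bounds hold for all transient POMDPs.*

Table 1 compares the objectives on models that terminate quickly. Its first row is elementary: expectation and Conditional Value at Risk (CVaR) are Lipschitz in $L^1$, so planning for a constant number of steps suffices.

We know of no earlier algorithm with an approximation guarantee for ERM or EVaR in this setting. The closest results concern the two extremes of risk aversion. Chatterjee et al. (2016) approximate the *expected* total positive cost in POMDPs by following a finite-horizon plan with a policy based on belief supports. We also use supports, but for ERM the set of supports with a finite value is not computable. For the *worst case*, energy games with partial observation are undecidable when the initial credit is unknown (Degorre et al., 2010) and Ackermann-complete when it is given (Pérez, 2017).

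**Notation.** Random variables carry a tilde. Logarithms are natural unless a base is shown. The functions $\log$ and $\exp$ act on vectors componentwise, with $\log 0=-\infty$. The length of the input in binary is $L$.

## 2 Background on risk-averse POMDPs

**Partially observable MDPs.** A POMDP has states $\mathcal S=\{1,\dots,S\}$, a sink $e$, finite sets of actions $\mathcal A$ and observations $\mathcal O$, and an initial distribution $\mu$ on $\mathcal S$, which may have zeros. Action $a$ in state $s$ leads to $s'\in\mathcal S$ and shows $o$ with probability $p(s,a,o,s')$. It leads to $e$ with the remaining probability $p(s,a,e)$. The reward $r(s,a,s')$, for $s'\in\mathcal S\cup\{e\}$, may have either sign. All data are rational, and $\bar r:=\max\{1,\max|r|\}$.

A deterministic policy maps histories $h\in\mathcal O^*$ to actions. A randomized policy is a mixture of deterministic ones. A *controller* is a deterministic policy computed by a finite automaton that reads observations and has an action attached to each state.

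We adopt the transience assumption of Su et al. (2024).

**Assumption 2.1.** In the underlying fully observed MDP, every stationary deterministic policy reaches $e$ almost surely from every state.

Let $\tilde\tau$ be the number of transitions until $e$ is reached, and let $\tilde R$ be the sum of their rewards. Let $p_{\min}$ be the least positive transition probability, and put $H:=2S/p_{\min}^S$.

**Lemma 2.2.** *Under every deterministic policy and from every state, some path of positive probability reaches $e$ within $S$ transitions. Every policy satisfies $\mathbb E\exp(\tilde\tau/H)\le2$.*

**Monetary risk measures.** For $\beta>0$, $\alpha\in(0,1)$ and $\kappa:=\log(1/\alpha)$, define
$$
\operatorname{ERM}_\beta[\tilde x]:=-\beta^{-1}\log\mathbb E e^{-\beta\tilde x},\qquad
\operatorname{EVaR}_\alpha[\tilde x]:=\sup_{\beta>0}\big(\operatorname{ERM}_\beta[\tilde x]-\kappa/\beta\big).
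$$
EVaR is due to Ahmadi-Javid (2012). We maximize these functions of $\tilde R$. Deterministic policies suffice, because $\mathbb Ee^{-\beta\tilde R}$ is linear in mixtures and suprema commute.

The *approximation problem* takes a POMDP, a risk level, a rational threshold $\rho$ and a rational $\delta\in(0,1)$. The answer must be yes if the optimal value is at least $\rho$, and no if it is at most $\rho-\delta$. The level $\alpha$ is rational. The level $\beta$ is rational or the logarithm of a rational, which corresponds to the rational bases of Baier et al. (2023).

TOWER is the class of problems solvable in time bounded by a tower of exponentials of elementary height. Completeness for it is under elementary reductions (Schmitz, 2016).

**Risk-averse POMDPs.** The exponentially weighted information state used below is classical (James et al., 1994). Bäuerle and Rieder (2017) treat general utilities over finite and discounted horizons. Ahmadi et al. (2020) search for controllers under discounted nested risk measures, which differ from the static measures studied here.

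## 3 Solving ERM with Partial Observations

This section shows that controllers are near-optimal for ERM and determines the complexity of the objective. The level $\beta$ is fixed throughout.

### 3.1 Finite Horizon

Define nonnegative matrices and column vectors, whose entries we call *weights*, by
$$
B^{a,o}_{ss'}:=p(s,a,o,s')e^{-\beta r(s,a,s')},\qquad b^a_s:=p(s,a,e)e^{-\beta r(s,a,e)}.
$$
Let $W\ge1$ be an integer such that $|\log w|+\log S\le W$ for every positive entry $w$ of $\mu$, $B^{a,o}$ and $b^a$.

A deterministic policy $\pi$ determines row vectors $x_\emptyset:=\mu$ and $x_{ho}:=x_hB^{\pi(h),o}$. Every positive entry of $x_h$ is at least $e^{-W(|h|+1)}$.

For later use we include a penalty $\lambda\ge0$ per step. The *mass* and the *cost* at time $t$ are
$$
m_t:=e^{\lambda t}\sum_{|h|=t}\|x_h\|_1,\qquad c_t:=e^{\lambda t}\sum_{|h|=t}x_hb^{\pi(h)}.
$$
The cost of $\pi$ and the optimal cost are
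$$
J^\pi_\lambda:=\sum_{t\ge0}c_t=\mathbb E^\pi e^{-\beta\tilde R+\lambda(\tilde\tau-1)},\qquad U_\lambda:=\inf_\pi J^\pi_\lambda.
$$
The optimal ERM equals $-\beta^{-1}\log U_0$. For $\lambda=0$, the finite-horizon optimum $U^T:=\min_\pi\sum_{t<T}c_t$ is a lower bound on $U_0$.

**Lemma 3.1.** *We have $m_t\le e^{WS}(c_t+\dots+c_{t+S-1})$. Consequently $\sum_{t\le T-S}m_t\le e^{2WS}\sum_{t<T}c_t$.*

This lemma plays the role of the spectral radius argument of Su et al. (2024). It also shows that our objectives agree with theirs, which are defined as limits.

**Corollary 3.2.** *Let $\tilde R_t$ be the reward of the first $t$ steps. Under every policy, the ERM and EVaR of $\tilde R_t$ converge to those of $\tilde R$.*

### 3.2 Infinite Horizon

The next theorem gives a horizon beyond which a good finite plan can be continued forever.

**Theorem 3.3.** *Let $K>0$ and $\epsilon\in(0,1)$. Put $n_0:=0$,*
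$$
n_{i+1}:=n_i+\big\lceil Ke^{W(n_i+1+2S)}/\epsilon\big\rceil,\qquad T:=n_{2^S}+S.
$$
*If $U^T\le K$, then some controller $\pi$ has $J^\pi_0\le U^T/(1-\epsilon)$. In particular, controllers approach the optimal ERM and the optimal EVaR.*

The proof waits until the mass is small and no new support has appeared. It then splices the policy onto an earlier part of itself.

**Lemma 3.4.** *Fix a deterministic policy $\pi$, $\lambda\ge0$, $\epsilon\in(0,1)$ and times $n<t$. Suppose that $m_t\le\epsilon e^{-W(n+1)}$, and that every nonzero $x_h$ with $|h|=t$ has the same support as some $x_{h'}$ with $|h'|\le n$.*

*Consider the controller whose states are the histories $h$ with $|h|<t$ and $x_h\ne0$. It follows $\pi$, but replaces each history $h$ of length $t$ by $h'$. Its cost is at most $(1-\epsilon)^{-1}\sum_{j<t}c_j$.*

### 3.3 Algorithms

Theorem 3.3 reduces the approximation problem to computing $U^T$, where $T$ is a tower of height $O(2^S)$. No elementary algorithm exists.

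**Theorem 3.5.** *The ERM approximation problem is TOWER-complete. It is undecidable whether the optimal ERM is finite. No elementary function of $L$ bounds the size of controllers that are within $1$ of the optimal ERM.*

*The three negative statements hold with $\beta=\log4$, a single observation, all rewards equal to $-1$, and termination probability at least $1/2$ in every step.*

The hard instances contain cycles of weight exactly $1$, so they depend on the exact value of $\beta$. EVaR is insensitive to a small change of $\beta$, and the next section exploits this.

## 4 Solving EVaR with Partial Observations

Write $\mathrm{OPT}:=\sup_\pi\operatorname{EVaR}^\pi_\alpha[\tilde R]$. The following is our main result.

**Theorem 4.1.** *The EVaR approximation problem is EXPTIME-complete. More precisely:*

*(a) A deterministic algorithm returns a number $\hat\rho$ and a policy $\pi$ with*
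$$
\mathrm{OPT}-\delta\le\hat\rho\le\operatorname{EVaR}^\pi_\alpha[\tilde R]
$$
*in time $2^{O(S^2)}\big(\bar rHL/(\delta(1-\alpha))\big)^{O(S)}\le2^{\operatorname{poly}(L)}$. The policy is given by a table. Each decision takes time polynomial in the sizes of the input, the table and the history.*

*(b) For every fixed $\alpha\in(0,1)$, it is EXPTIME-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\le\log_2\alpha$. This holds with rewards in $\{0,-1\}$ and termination probability $1/2$ in every step.*

### 4.1 Reduction to Penalized ERM

As in Hau et al. (2023) and Su et al. (2024), we scan finitely many risk levels. By Hölder's inequality, a small decrease of $\beta$ pays for a small penalty per step. It is therefore enough to compete with the best *penalized* policy, and only when its cost is below a known cutoff.

**Theorem 4.2.** *Given rationals $\beta>0$ and $\theta\in(0,1/10]$ and an integer $k\ge1$, Algorithm 1 runs in time $2^{O(S^2)}(Wk/\theta)^{O(S)}L^{O(1)}$. It either reports failure or returns a number $\hat u$ and a policy $\pi$ with $\log J^\pi_0\le\hat u$. If $\log U_{6\theta}\le k$, then it does not fail, and $\hat u\le\log U_{6\theta}+5\theta$.*

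### 4.2 Floating-point Information States

Let $\eta$ be the largest power of two not exceeding $\theta/(5WS^2)$. Put
$$
C:=\lceil(4WS+k+4/\theta)/\theta\rceil,\qquad T:=(C+1)^{2^S},
$$
and let $N$ be the least power of two that is at least $4WT$. With the penalty, Lemma 3.4 applies by time $T$, so differences of log-weights matter only up to $N$. This range is doubly exponential. We cover it with the floating-point numbers
$$
\mathcal F:=\{\eta j2^i:\ i,j\in\mathbb Z_{\ge0},\ j\le2\eta^{-2}\}\cap[0,N].
$$

A *log-vector* is a vector $v\in(\mathbb R\cup\{-\infty\})^S$, and its *support* is the set of its finite coordinates. Its *gaps* $g_1,g_2,\dots$ are the differences between consecutive finite coordinates, sorted in decreasing order. Its update is $v^{a,o}:=\log(e^vB^{a,o})$.

The grid $\mathcal Y$ consists of the log-vectors with maximum $0$ and all gaps in $\mathcal F$. It has size
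$$
|\mathcal Y|\le(2S|\mathcal F|)^S=2^{O(S^2)}(Wk/\theta)^{O(S)}.
$$

For $y\in\mathcal Y$ such that $y^{a,o}$ has nonempty support, form a random log-vector $\tilde y^{a,o}$ from $y^{a,o}$ in three steps.

- **(R1)** Move each finite coordinate by at most $\eta$ to a multiple of $\eta$, using a fixed numerical rule.
- **(R2)** Replace each gap larger than $N$ by $N$.
- **(R3)** Independently round each gap outside $\mathcal F$ to one of its two neighbors in $\mathcal F$, preserving its mean.

Steps (R2) and (R3) keep the maximum and the ranking of the coordinates. Each outcome has probability at least $(\eta/N)^S$.

A single rounding in (R3) can be enormous, and the update is nonlinear, so unbiasedness alone does not control the error. For $\sigma\in\{+,-\}$ and log-vectors $v,y$ with the same support, define
$$
\Gamma(q,y):=\tfrac12\sum_{s,s'}q_sq_{s'}|y_s-y_{s'}|,\qquad A(y):=\sum_{i<j}\min\{g_i,g_j\},
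$$
$$
\Psi_\sigma(v,y):=\max_q\big\{\sigma\,q\cdot(v-y)+\eta\,\Gamma(q,y)\big\}+\eta A(y).
$$
Here $q$ ranges over the distributions on the support, and the $g_i$ are the gaps of $y$. Taking point masses for $q$ gives
$$
v\le y+\Psi_+(v,y),\qquad y\le v+\Psi_-(v,y). \tag{1}
$$
The term $\Gamma$ smooths the maximum error across each gap, at a scale proportional to that gap. The term $A$ pays for the rounding that is needed when gaps merge.

Let $\operatorname{fl}(v)$ be obtained from $v$ by raising each finite coordinate below $\max v-N/2$ to that level.

**Lemma 4.3.** *Let $y\in\mathcal Y$, let $v$ have the same support, and suppose that $y^{a,o}$ has nonempty support. Then*
$$
\mathbb E\,\Psi_+(v^{a,o},\tilde y^{a,o})\le\Psi_+(v,y)+\theta,\qquad
\mathbb E\,\Psi_-(\operatorname{fl}(v^{a,o}),\tilde y^{a,o})\le\Psi_-(v,y)+\theta.
$$

Thus rounding costs no more than a penalty of $\theta$ per step, whatever the size of the gaps. Random rounding of large counters goes back to Morris (1978). Comparing an equation with its discretization through a function of two states follows the doubling of variables in Crandall and Lions (1984).

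### 4.3 Algorithms

Extend each function $z\colon\mathcal Y\to\mathbb R$ by $z(y+c):=z(y)+c$ for scalars $c$. Define
$$
(G^az)(y):=\log\Big(e^yb^a+\sum_o\exp\big(3\theta+\mathbb E\,z(\tilde y^{a,o})\big)\Big),\qquad Gz:=\min_aG^az.
$$
The sum runs over the observations that give a nonempty support. The operator $G$ is monotone and nonexpansive in the maximum norm. We compute with it using the following recent result, in the form quoted from earlier work by Suilen and Pérez (2026, Theorem 10).

**Theorem 4.4 (known).** *Let $f\colon[-1,1]^n\to[-1,1]^n$ be a $(1-2^{-b})$-contraction in the maximum norm, given by an oracle that evaluates it at dyadic points to any requested precision. A deterministic algorithm finds a point within $2^{-j}$ of its fixed point in time polynomial in $n+b+j$, apart from the cost of the oracle.*

This is the only step that relies on recent progress on fixed points. Without it, guessing the fixed point and checking its residual places the EVaR problem in $\mathrm{NEXPTIME}\cap\mathrm{coNEXPTIME}$.

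Put
$$
\Lambda:=(SN+2W+2)(N/\eta)^S,\qquad M:=\Lambda^{|\mathcal Y|}(k+WS+2W+2).
$$
Let $\gamma$ be the largest power of two not exceeding $\theta/(4(M+WS))$. Let $\bar Gz$ be $Gz$ clipped to $[-WS,M]$, and let $y^0$ be the result of applying (R1) to $\log\mu$.

> **Algorithm 1: Penalized ERM**
>
> 1. Use Theorem 4.4 to find $z\in[-WS,M]^{\mathcal Y}$ within $\theta/8$ of the fixed point $z^\star$ of $z\mapsto(1-\gamma)\bar Gz-\gamma WS$.
> 2. If $z(y^0)>k+1$, report failure.
> 3. Otherwise return $\hat u:=z(y^0)+2\theta$, the table $z$, and actions $a(y)$ that minimize $(G^az)(y)$ to within $\theta/2$.

The returned policy is deterministic. It maintains $v=\log x_h$ and a grid point $y$, starting from $y^0-\max y^0$, and it plays $a=a(y)$. After observing $o$, it selects an outcome $y'$ of $\tilde y^{a,o}$ that minimizes $z(y')+\Psi_+(v^{a,o},y')$ to within $\theta$. It then shifts $y'$ to have maximum $0$. This requires at most $2^{S-1}$ concave quadratic maximizations.

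## 5 Memory of Near-optimal Policies

The policy of Section 4.3 keeps the true vector $v$ in addition to a grid point. The next theorem shows that exponentially many memory states would not be enough.

**Theorem 5.1.** *(a) Every transient POMDP has a controller with at most $2^{2^S\operatorname{poly}(L)}$ states whose EVaR is at least $\mathrm{OPT}-\delta$.*

*(b) For every $\alpha\in(0,1)$ and $n\ge1$, there is a POMDP with $2n+6$ states, $n+2$ actions and two observations in which every controller with at most $2^{2^n-1}$ states has EVaR at most $\mathrm{OPT}-\kappa/20$. Its rewards lie in $\{0,-1\}$, and it terminates with probability at least $1/2$ in every step.*

In the example, the support of the information state holds a binary counter that runs through $2^n$ phases. Waiting lowers the weight of one hidden state and raises that of another. To keep the tail of the return light, the agent must wait longer in each phase than in all earlier phases of the same round together.

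## 6 Conclusion and Future Work

Under partial observation, controllers take the place of the stationary policies of transient MDPs. Approximating EVaR is EXPTIME-complete, while approximating ERM at a prescribed level is TOWER-complete. This gives a computational reason, in addition to coherence, to prefer EVaR.

Three questions remain open. Our ERM lower bounds use a level with $e^\beta$ rational, and we do not know whether they hold for rational $\beta$. Theorem 5.1(b) does not cover randomized controllers. We also do not know whether the supremum of the levels with a finite optimal ERM can be approximated.

## A Background

**Proof of Lemma 2.2.** Let $E_0:=\{e\}$. Let $E_{i+1}$ consist of $E_i$ and the states from which every action enters $E_i$ with positive probability. If this sequence stabilized before containing $\mathcal S$, a stationary policy could stay in the complement forever, contrary to Assumption 2.1. Hence $E_S\supseteq\mathcal S$, which proves the first claim.

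It follows that $\tilde\tau/S$ is stochastically dominated by a geometric variable with success probability $q=p_{\min}^S$. Therefore $\mathbb Ee^{\tilde\tau/H}\le q/(e^{-q/2}-1+q)\le2$. ∎

For $\zeta>0$, put $\phi_\zeta(\tilde x):=\zeta\log\mathbb Ee^{\tilde x/\zeta}$. This is nonincreasing in $\zeta$, and
$$
\operatorname{EVaR}_\alpha[\tilde x]=\sup_{\zeta>0}\big(-\phi_\zeta(-\tilde x)-\kappa\zeta\big). \tag{2}
$$
Hölder's inequality gives
$$
\phi_{\zeta+\zeta'}(\tilde x+\tilde x')\le\phi_\zeta(\tilde x)+\phi_{\zeta'}(\tilde x'). \tag{3}
$$

**Lemma A.1.** *If $|\tilde x|\le\bar r\tilde\tau$, then $\operatorname{EVaR}_\alpha[\tilde x]\ge-\bar rH(\kappa+1)$. The supremum in (2) may be restricted to $\zeta\le Z:=3\bar rH/(1-\alpha)$.*

*Proof.* The first claim follows from Lemma 2.2 with $\zeta=\bar rH$. Jensen's inequality gives $-\phi_\zeta(-\tilde x)\le\mathbb E\tilde x\le\bar rH$. Since $\kappa\ge1-\alpha$, we have $\kappa Z\ge\bar rH(\kappa+2)$. So every $\zeta>Z$ gives a value below $-\bar rH(\kappa+1)$. ∎

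## B Proofs of Section 3

### B.1 Proofs of Lemma 3.1 and Corollary 3.2

Fix a history $h$ of length $t$ and a state $s$. By Lemma 2.2, the continuation of the policy has a path from $s$ to $e$ with at most $S$ transitions. Its weight is at least $e^{-WS}$. Multiplying by $e^{\lambda t}x_h(s)$ and summing over $h$ and $s$ proves the first inequality of Lemma 3.1. The second follows because $S\le e^W$.

For $\lambda=0$ we have $\mathbb Ee^{-\beta\tilde R_t}=\sum_{j<t}c_j+m_t$. If $J_0^\pi$ is finite, then $m_t\to0$ by Lemma 3.1. Otherwise the sum diverges. In both cases the limit is $J^\pi_0$. Lemma 3.1 is linear in the policy, so the argument also covers mixtures.

For EVaR, Lemma A.1 and monotonicity show that (2) is within $\kappa\Delta$ of its maximum over the multiples of $\Delta$ in $(0,Z+\Delta]$. This holds for $\tilde R$ and for every $\tilde R_t$. Let $t\to\infty$ and then $\Delta\to0$. ∎

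### B.2 Proofs of Lemma 3.4 and Theorem 3.3

Let $J^{(i)}$ be the part of the controller's cost that comes from trajectories with at most $i$ replacements. It is finite, and $J^{(0)}=\sum_{j<t}c_j$. Let $u^{(i)}_{h'}$ be the corresponding vector of costs, indexed by the hidden state, when the controller starts in $h'$.

Keeping only the trajectories that pass through $h'$ before their first replacement gives $x_{h'}u^{(i)}_{h'}\le J^{(i)}$. Equality of supports gives $x_h\le\|x_h\|_1e^{W(n+1)}x_{h'}$. Therefore
$$
J^{(i+1)}=J^{(0)}+\sum_{|h|=t}e^{\lambda t}x_hu^{(i)}_{h'}\le J^{(0)}+m_te^{W(n+1)}J^{(i)}\le J^{(0)}+\epsilon J^{(i)}.
$$
Letting $i\to\infty$ proves Lemma 3.4.

For Theorem 3.3, take a policy that attains $U^T$. There are fewer than $2^S$ nonempty supports. Hence, for some $i<2^S$, no support appears for the first time in $(n_i,n_{i+1}]$. By Lemma 3.1, the masses in this interval sum to at most $Ke^{2WS}$. One of them is therefore at most $\epsilon e^{-W(n_i+1)}$, and Lemma 3.4 applies.

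When $U_0<\infty$, taking $K=U_0$ and $\epsilon\to0$ proves the claim for ERM. When $U_0=\infty$, every policy is optimal. The claim for EVaR follows by taking the supremum over $\beta$. ∎

### B.3 Proof of Theorem 3.5

**Upper bound.** Apply Theorem 3.3 with $K=e^{-\beta(\rho-\delta/2)}$ and with $\epsilon$ such that $(1-\epsilon)^{-1}<e^{\beta\delta/2}$. A yes-instance has $U^T\le e^{-\beta\rho}$, and a no-instance has $U^T>K$. The same holds for any larger horizon. Enumerating the finite-horizon policies and evaluating them numerically distinguishes the two cases within the TOWER bound.

**Realizing given weights.** Let $\Theta>1$ be rational, and let nonnegative rational matrices satisfy $\sum_{o,s'}B^{a,o}_{ss'}\le\Theta/2$ for all $s$ and $a$. Take probabilities $p=B/\Theta$ and rewards $-1$. This POMDP terminates with probability at least $1/2$ in every step, and it has the given weights at $\beta=\log\Theta$. Moreover,
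$$
\tfrac12\Theta\sum_tm_t\le J^\pi_0\le\Theta\sum_tm_t. \tag{4}
$$
We use $\Theta=4$ and a single observation. Weights that are not mentioned are zero.

**The test.** An instance of the modified Post correspondence problem consists of pairs of binary words $(u_i,v_i)$ for $0\le i\le d$. A solution is a word $w\in\{1,\dots,d\}^*$ with $u_0u_w=v_0v_w$. The standard reduction maps a Turing machine, in polynomial time, to an instance that has a solution exactly when the machine accepts. The solution then has length polynomial in the running time (Sipser, 2013, Section 5.2).

Let $X$ and $Y$ be the integers with binary expansions $1u_0u_w$ and $1v_0v_w$. Appending a letter to $w$ acts linearly on $(1,X,Y,X^2,XY,Y^2)$. Hence
$$
\varphi(w):=1-(X-Y)^2=\xi A_{w_1}\cdots A_{w_{|w|}}\omega
$$
for integer $6\times6$ matrices $A_i$ and integer vectors $\xi,\omega$. We have $\varphi(w)=1$ for solutions and $\varphi(w)\le0$ otherwise. Let the integer $D$ bound the $\ell_1$-norms of $\xi$, of $\omega$ and of the rows of the $A_i$.

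We remove signs as in the theory of probabilistic automata (Turakainen, 1969), and add a restart action as in Blondel and Tsitsiklis (2000). The states are $(j,\pm)$ for $1\le j\le6$, and a neutral state.

- The distribution $\nu$ puts $|\xi_j|/D$ on $(j,\operatorname{sgn}\xi_j)$ and the rest on the neutral state.
- Letter $i$ sends weight $|A_i(j,j')|/D$ from $(j,\sigma)$ to $(j',\sigma\operatorname{sgn}A_i(j,j'))$. Weight sent to the neutral state brings every row sum to $1$.
- Action $\#$ sends $(1-\sigma\omega_j/D)\nu$ from $(j,\sigma)$, and $\nu$ from the neutral state.

Letters preserve mass. After a word $w$ applied to $\nu$, the mass of $(j,+)$ minus that of $(j,-)$ is the $j$th entry of $\xi A_{w_1}\cdots A_{w_{|w|}}/D^{|w|+1}$. So $w\#$ maps $\nu$ to $(1-\varphi(w)/D^{|w|+2})\nu$.

If there is no solution, the mass never decreases, and every policy has infinite cost by (4). If there is a solution $w$ of length $l$, repeating $w\#$ gives total mass $(l+1)D^{l+2}$. With $\mu=\nu$, this proves undecidability.

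**The clock.** Add states $f_i,d_i$ for $1\le i\le n$, and start with mass $1/2$ on each of $f_1$ and $d_1$. Every letter gives $f_i$ a loop of weight $1$ and $d_i$ a loop of weight $1/2$. For $i<n$, action $\#$ sends weight $1$ from $d_i$ to each of $f_{i+1}$ and $d_{i+1}$. From $d_n$ it sends $\nu$.

A policy that stays in the clock forever keeps a constant positive mass on some $f_i$. So without a solution, every policy still has infinite cost.

Put $k_1:=2$ and $k_{i+1}:=k_i2^{k_i}$. In phase $i$, play $k_i$ letters and then $\#$. The phase starts with mass $1/k_i$ on each of its two states, and it contributes at most $(k_i+3)/k_i\le3$ to the total mass. The test is entered with $\nu/k_{n+1}$. If some solution satisfies $(l+1)D^{l+2}\le k_{n+1}$, the total mass is at most $3n+1$. The optimal ERM is then at least $-\log_4(12n+4)\ge-2n$.

Deciding whether a Turing machine accepts within a tower of twos of given unary height is TOWER-complete (Schmitz, 2016). Add a step counter, so that the machine either accepts within an elementary function of that bound or never accepts. Since $k_{n+1}$ exceeds a tower of height $n$, a clock of polynomial length suffices. The optimal ERM is at least $-2n$ in the first case and is $-\infty$ in the second. This proves hardness.

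Finally, the weights in these instances are rational, so the cost of a controller can be computed exactly by linear programming. An elementary bound on the size of near-optimal controllers would give an elementary algorithm by enumeration. This would contradict the time hierarchy theorem. ∎

## C Proofs of Section 4

### C.1 Proof of Lemma 4.3

Write $\Phi_\sigma:=\Psi_\sigma-\eta A$. For any coupling $(\tilde s,\tilde s')$ of distributions $q$ and $q'$, the triangle inequality gives
$$
|\Gamma(q',y')-\Gamma(q,y)|\le\mathbb E\,|y'_{\tilde s'}-y_{\tilde s}|. \tag{5}
$$
We follow $\Phi_\sigma$ through the update and the three rounding steps, and then account for $A$.

**The update.** Write $B=B^{a,o}$, $v'=v^{a,o}$ and $y'=y^{a,o}$. For $s'$ in the new support, define distributions over $s$ by
$$
P_v(s|s'):=e^{v_s-v'_{s'}}B_{ss'},\qquad P_y(s|s'):=e^{y_s-y'_{s'}}B_{ss'}.
$$
They have the same support. Let $(P,\bar P)$ be $(P_v,P_y)$ if $\sigma=+$, and $(P_y,P_v)$ if $\sigma=-$. Let $K_{s'}\ge0$ be the relative entropy of $P(\cdot|s')$ with respect to $\bar P(\cdot|s')$. Direct substitution gives
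$$
\sigma(v'_{s'}-y'_{s'})=\sum_sP(s|s')\,\sigma(v_s-y_s)-K_{s'}.
$$
Also $y'_{s'}-y_s=\log B_{ss'}-\log P_y(s|s')$. The entropy of $P(\cdot|s')$ is at most $\log S$, so for either sign
$$
\sum_sP(s|s')\,|y'_{s'}-y_s|\le W+K_{s'}.
$$
Given $q'$, take $q=\sum_{s'}q'_{s'}P(\cdot|s')$ and apply (5). Because $\eta\le1$, the terms in $K_{s'}$ have a nonpositive sum. Hence $\Phi_\sigma(v',y')\le\Phi_\sigma(v,y)+\eta W$.

**Step (R1).** By (5), this step increases $\Phi_\sigma$ by at most $\eta+\eta^2\le2\eta$.

**Step (R2).** Let $\hat y$ be the result. The step raises coordinates and shrinks their differences, so it does not increase $\Phi_+$.

For $\Phi_-$, first replace $v'$ by $\operatorname{fl}(v')$. This does not increase $\Phi_-$, and the finite coordinates of $\operatorname{fl}(v')$ differ by at most $N/2$. A coordinate ranked below a shortened gap lies at a distance $d\ge N$ from the top coordinate of $\hat y$. Move its $q$-mass to the top coordinate. Per unit of mass, the linear term gains at least $d-N/2\ge d/2$, and the term $\eta\Gamma$ loses at most $\eta d$ by (5).

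Some maximizer $q$ for $\hat y$ is therefore supported on coordinates that (R2) did not change. So (R2) does not increase $\Phi_-$ either.

**Step (R3).** Let $\hat g_i$ be the gaps of $\hat y$, and let $f_i$ be the $q$-mass ranked below gap $i$. Then
$$
q\cdot\hat y=\max\hat y-\sum_i\hat g_if_i,\qquad\Gamma(q,\hat y)=\sum_i\hat g_if_i(1-f_i).
$$
The function $F(q)$ maximized in $\Phi_\sigma$ is thus an affine function minus $\eta\sum_i\hat g_if_i^2$. First-order optimality at a maximizer $q^\star$ gives
$$
F(q)\le F(q^\star)-\eta\sum_i\hat g_i(f_i-f_i^\star)^2.
$$
Changing the gaps by $\tilde\xi_i$ adds $\sum_i\tilde\xi_i\psi(f_i)$ to $F$, where $\psi(f)=\sigma f+\eta f(1-f)$ is $2$-Lipschitz on $[0,1]$. The new maximum is therefore at most
$$
F(q^\star)+\sum_i\tilde\xi_i\psi(f_i^\star)+\sum_{i:\,\hat g_i>0}\frac{\tilde\xi_i^2}{\eta\hat g_i}.
$$
The two neighbors of a gap $\hat g_i\notin\mathcal F$ are at most $\eta^2\hat g_i$ apart. Hence $\mathbb E\tilde\xi_i^2\le\eta^2\hat g_i\operatorname{dist}(\hat g_i,\mathcal F)$. Since $\mathbb E\tilde\xi_i=0$, the expected increase of $\Phi_\sigma$ is at most $\eta\sum_i\operatorname{dist}(\hat g_i,\mathcal F)$.

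**The term $A$.** For a log-vector, let $A^+$ be $A$ plus the sum of the distances of its gaps to $\mathcal F$. We claim that
$$
A^+(\hat y)\le A(y)+2WS^2. \tag{6}
$$
Put $\bar y_{s'}:=\max\{y_s:B_{ss'}>0\}$ on the new support. The gaps of $\bar y$ are sums of disjoint, possibly empty, blocks of gaps of $y$.

The gaps of $y$ and the number $0$ lie in $\mathcal F$. So the distance of a block sum to $\mathcal F$ is at most the sum of the block without its largest gap. This is at most the sum of $\min\{g_i,g_j\}$ over the pairs inside the block. The minimum of two block sums is at most the sum of $\min\{g_i,g_j\}$ over the pairs with one gap in each block. Hence $A^+(\bar y)\le A(y)$.

After (R1), every coordinate is within $W+\eta\le2W$ of $\bar y$, so corresponding gaps differ by at most $4W$. The function $A^+$ has at most $S^2/2$ terms, and each changes by at most $4W$. Step (R2) does not increase $A^+$, because $N\in\mathcal F$. This proves (6).

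Finally, $A$ is concave in the gaps, so $\mathbb EA(\tilde y^{a,o})\le A(\hat y)$. Adding all the bounds, the expected increase of $\Psi_\sigma$ is at most $\eta(W+2+2WS^2)\le\theta$. ∎

### C.2 Proof of Theorem 4.2

The finite coordinates of $y^0$ are multiples of $\eta$ and differ by at most $2W$. Hence $y^0-\max y^0\in\mathcal Y$, and
$$
\Psi_\pm(\log\mu,y^0)\le\eta(1+W+WS^2)\le\theta. \tag{7}
$$

**Running time.** The quantities $|\mathcal Y|$, $\log M$ and $\log(1/\gamma)$ are all bounded by $2^{O(S^2)}(Wk/\theta)^{O(S)}$. A logarithm of a sum of exponentials can be evaluated in time polynomial in the bit lengths and the precision, by factoring out the largest term. After rescaling the box, Theorem 4.4 gives the stated time.

**The returned policy has cost at most $e^{\hat u}$.** By nonexpansiveness and the choice of $\gamma$,
$$
\bar Gz\le\bar Gz^\star+\theta/8\le z^\star+3\theta/8\le z+\theta/2.
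$$
At any $y\in\mathcal Y$ with $z(y)\le M-1$, the upper clip is therefore inactive, and
$$
(G^{a(y)}z)(y)\le z(y)+\theta. \tag{8}
$$

We show that (8) holds at every grid point the policy can reach. Put $\chi:=z+WS+1\ge1$ on $\mathcal Y$. If (8) holds at $y$, then $\mathbb Ez(\tilde y^{a(y),o})\le z(y)$ for each possible $o$. Every outcome has maximum at least $-SN-2W$ and probability at least $(\eta/N)^S$. So each outcome, once shifted into $\mathcal Y$, has $\chi\le\Lambda\chi(y)$.

If the algorithm does not fail, then $\chi\le k+WS+2W+2$ at the initial grid point. Every reachable grid point is reachable in fewer than $|\mathcal Y|$ steps. Induction on the number of steps gives $\chi\le M$, and hence (8), at all of them.

Let $(v,y)$ be the pair that the policy holds after history $h$, and put
$$
V_h:=\exp\big(z(y)+\Psi_+(v,y)+\theta\big).
$$
This is unchanged by shifts of $y$. With $a=a(y)$, Lemma 4.3 and the selection rule give
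$$
V_{ho}\le\exp\big(\mathbb Ez(\tilde y^{a,o})+\Psi_+(v,y)+3\theta\big).
$$
Exponentiating (8), multiplying by $e^{\Psi_+(v,y)}$ and using (1), we obtain $V_h\ge x_hb^a+\sum_oV_{ho}$. Summing over the tree of histories and using (7) gives $J^\pi_0\le V_\emptyset\le e^{\hat u}$.

**A controller with bounded continuation costs.** Now suppose that $\log U_{6\theta}\le k$. Take a deterministic policy with $J_{6\theta}\le e^{\theta/2}U_{6\theta}$. By Lemma 3.1, its masses at penalty $5\theta$ satisfy $m_t\le e^{2WS+k+1-\theta t}$. By the choice of $C$,
$$
m_t\le(\theta/4)e^{-W(n+1)}\qquad\text{whenever }t\ge C(n+1).
$$
Put $n_0:=0$ and $n_{i+1}:=C(n_i+1)$. For some $i<2^S$, no new support appears in $(n_i,n_{i+1}]$, and $n_{i+1}\le T$. Lemma 3.4 gives a controller whose cost $J$ at penalty $5\theta$ is at most $e^\theta U_{6\theta}\le e^{k+1}$.

Each controller state $h$ has a support $I_h$, namely that of $x_h$. It also has a vector $u_h$ of continuation costs on $I_h$. With $a$ its action and $h_o$ its successor under $o$,
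$$
u_h=b^a+e^{5\theta}\sum_oB^{a,o}u_{h_o}\quad\text{on }I_h. \tag{9}
$$
Lemma 2.2 and the inequality $x_hu_h\le J$ give $e^{-WS}\le u_h\le e^{WT+k+1}$. For every $v$ with support $I_h$, it follows that
$$
e^{\operatorname{fl}(v)}u_h\le\big(1+e^{-N/2+WT+k+1+2WS}\big)e^vu_h\le e^\theta e^vu_h. \tag{10}
$$
The last step uses $N/2\ge WT+C$.

**The algorithm competes with this controller.** Define
$$
\hat z(y):=\inf\big\{\log(e^vu_h)+\Psi_-(v,y)\big\}.
$$
The infimum is over controller states $h$ and log-vectors $v$ such that both $v$ and $y$ have support $I_h$. It is $+\infty$ if there are none. Then $\hat z(y+c)=\hat z(y)+c$, and (1) gives $\hat z\ge-WS$ on $\mathcal Y$.

Fix $y\in\mathcal Y$ and an admissible pair $(h,v)$, and let $a$ be the action of $h$. Lemma 4.3 and (10) give
$$
\mathbb E\hat z(\tilde y^{a,o})\le\log(e^vB^{a,o}u_{h_o})+\Psi_-(v,y)+2\theta.
$$
Together with (1) and (9), this yields $(G^a\hat z)(y)\le\log(e^vu_h)+\Psi_-(v,y)$. Hence $G\hat z\le\hat z$.

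The contraction in Algorithm 1 is monotone and lies below $\bar G$. Its iterates from $\min\{\hat z,M\}$ therefore decrease to $z^\star$, so $z^\star\le\hat z$. By (7),
$$
z(y^0)\le\log J+\theta+\theta/8\le\log U_{6\theta}+3\theta\le k+1.
$$
So the algorithm does not fail, and $\hat u\le\log U_{6\theta}+5\theta$. ∎

### C.3 Proof of Theorem 4.1

**(a)** Let $\bar\kappa$ be an integer in $[\kappa,\kappa+2]$, and let $Z$ be as in Lemma A.1. Put
$$
\Delta:=\frac{\delta}{2\bar\kappa+5},\qquad
\theta:=\frac{\Delta}{6H(Z+2)},\qquad
k:=\Big\lceil\frac{\bar rH(\bar\kappa+1)}{\Delta}\Big\rceil+3.
$$
Run Algorithm 1 with $\beta=1/\zeta$ for every multiple $\zeta$ of $\Delta$ in $(0,Z+2\Delta]$. By (2), each successful run returns a policy whose EVaR is at least $-\zeta(\hat u+\kappa)$. Round these numbers down by at most $\Delta$, and return the largest one with its policy.

By Lemma A.1, some policy and some $\zeta_0\le Z$ satisfy $\phi_{\zeta_0}(-\tilde R)+\kappa\zeta_0\le-\mathrm{OPT}+\Delta$. Take a scanned value $\zeta$ with $\zeta':=\zeta-\zeta_0\in[\Delta,2\Delta]$. Then $6\theta\zeta\le\zeta'/H$. At $\beta=1/\zeta$, inequality (3) and Lemma 2.2 give
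$$
\zeta\log U_{6\theta}\le\phi_{\zeta_0}(-\tilde R)+\phi_{\zeta'}(6\theta\zeta\tilde\tau)\le-\mathrm{OPT}-\kappa\zeta_0+3\Delta.
$$
Lemma A.1 and $\zeta\ge\Delta$ now imply $\log U_{6\theta}\le k$. By Theorem 4.2 this run succeeds. Since $5\theta\zeta\le\Delta$, it gives
$$
-\zeta(\hat u+\kappa)\ge\mathrm{OPT}-(2\kappa+4)\Delta.
$$
Hence $\hat\rho\ge\mathrm{OPT}-\delta$.

We may take $W=O(\bar r/\Delta+L)$. Then $W$, $k$, $1/\theta$ and the number of runs are polynomial in $\bar rHL/(\delta(1-\alpha))$. This gives the running time.

**(b)** It is EXPTIME-complete to decide whether a POMDP has an observation-based policy that avoids a given absorbing bad state with probability $1$ (Chatterjee et al., 2010). Given an instance, halve every transition probability and send the remainder to the sink. Give reward $-1$ to the transitions from the bad state and reward $0$ to all others.

A policy that avoids the bad state has $\tilde R=0$. Any other policy reaches it with positive probability and then stays for a geometric time with parameter $1/2$. Such a policy has $\mathbb Ee^{-\beta\tilde R}=\infty$ for all $\beta\ge\log2$. Since $\tilde R\le0$, its EVaR is at most $-\kappa/\log2=\log_2\alpha$. ∎

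## D Proofs of Section 5

### D.1 Proof of Theorem 5.1(a)

Repeat the construction of Section 4 with $\mathcal F$ replaced by the set of all multiples of $\eta$ in $[0,N]$. Step (R3) then does nothing, and the correctness proofs are unchanged. The returned policy no longer needs $v$, so it is a controller with state set $\mathcal Y$. Its size is at most $(2S(N/\eta+1))^S=2^{2^S\operatorname{poly}(L)}$. ∎

### D.2 Proof of Theorem 5.1(b)

**The model.** The states are a start state, a trap, four states $f,d,f',d'$, and counter states $(j,0),(j,1)$ for $1\le j\le n$. The actions are $\mathrm{wait}$ and $\mathrm{inc}_1,\dots,\mathrm{inc}_{n+1}$. The observations are *go* and *reset*, and *go* is shown unless stated otherwise.

The start state has reward $0$. It moves to each of $f$ and $d$ with a small probability $\epsilon_0$, and to each $(j,0)$ with probability $\epsilon_0/n$. Otherwise it terminates.

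We specify the remaining transitions by their weights at $\beta=\log32$, and realize them as in Appendix B.3 with $\Theta=32$. A state *resets* if, with observation *reset*, it sends weight $2$ to each of $f'$ and $d'$ and weight $1/n$ to each $(j,0)$.

| Action | Weights from $f,d$ | Weights from $f',d'$ |
|---|---|---|
| $\mathrm{wait}$ | $f\to f$: $2$; $\ d\to d$: $2^{-8}$ | $f'\to f'$: $8$; $\ d'\to d'$: $1/2$ |
| $\mathrm{inc}_i$, $i\le n$ | $d\to f$: $1$; $\ d\to d$: $1$ | $2$ from each of $f',d'$ to each of $f',d'$; $d'$ also resets |
| $\mathrm{inc}_{n+1}$ | $d$ resets | $d'$ resets |

The trap has a loop of weight $2$ under every action. All transitions from counter states have weight $1/2$. Under $\mathrm{wait}$, these states stay in place. Under $\mathrm{inc}_i$, the state $(j,b)$ behaves as follows.

- If $j<i$ and $b=0$, or if $j=i$ and $b=1$, it moves to the trap.
- Otherwise, if $i\le n$, it moves to $(j,1-b)$ when $j\le i$ and stays in place when $j>i$.
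- Otherwise it terminates.

The total weight leaving any state under any action is at most $9\le\Theta/2$.

The counter states in the support encode the number of increments since the start or the last reset. Exactly one increment action avoids the trap. A *round* starts at the beginning or at a reset. If the trap is avoided, it has at most $m:=2^n$ phases, each consisting of some waits followed by the correct increment.

**Small controllers.** At $\beta=\log16$, all the weights above are halved. Suppose that a controller with at most $2^{m-1}$ states has finite cost at this level, so that its masses tend to zero.

The mass of the trap does not decay, and neither does the mass of $f$ or $f'$ during waits. So the controller never plays an incorrect increment and never waits forever. In particular, it reaches a reset. The observation is constant during waits, so it waits fewer than $2^{m-1}$ times in a row.

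After any reset, let $t_1,\dots,t_m$ be its waiting times when only *go* is observed. Some $i$ satisfies $t_i\le t_1+\dots+t_{i-1}$, because otherwise $t_i\ge2^{i-1}$ for all $i$.

Consider the path that stays in $f'$ during phases $1,\dots,i-1$, stays in $d'$ during phase $i$, and then resets. From just before one reset to just before the next, its weight is
$$
4^{\,t_1+\dots+t_{i-1}-t_i}\ge1.
$$
Concatenating such paths shows that the masses do not tend to zero, a contradiction.

Since $\tilde R\le0$, the controller has infinite cost at every $\beta\ge\log16$. Its EVaR is therefore at most $-\kappa/\log16$.

**A good policy.** Wait $5^i$ times in phase $i$ of every round. We bound the total mass at $\beta=\log32$.

In the first round, phase $i$ starts with mass $\epsilon_02^{10-2\cdot5^i}$ on each of $f$ and $d$. These two states contribute at most $4\epsilon_02^{10-5^i}$ during the phase. The counter contributes at most $2\epsilon_0$ during the whole round. So the first round contributes $O(\epsilon_0)$, and it ends with a reset from mass $\epsilon_02^{10-2\cdot5^{m+1}}$.

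Now consider a later round, started by a reset from unit mass. Let $w_i$ be the mass on each of $f'$ and $d'$ at the start of phase $i$. Then $w_1=2$ and $w_{i+1}\le2^{3\cdot5^i+2}w_i$. By induction, $w_i\le2^{5^i-i-1}$.

The reset after phase $i$ therefore occurs from mass at most $2^{-i-1}$, and these masses sum to at most $1/2$. The round lasts at most $2\cdot5^m$ steps, with mass at most $2^{4\cdot5^m}$ in each. So it contributes at most $2^{5^{m+1}}$.

All later rounds together thus contribute at most
$$
2\cdot2^{5^{m+1}}\cdot\epsilon_02^{10-2\cdot5^{m+1}}\le\epsilon_0.
$$
By (4), the cost of the policy is at most $1+O(\epsilon_0)$, with an absolute constant. Hence
$$
\mathrm{OPT}\ge-\frac{\kappa+O(\epsilon_0)}{\log32}.
$$
Finally, $1/\log16-1/\log32>1/20$. A small enough rational $\epsilon_0$, depending only on $\alpha$, gives a gap of at least $\kappa/20$. ∎
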